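# Identifiability of infinite skew normal mixtures with one known component: an exact criterion for convex parameter regions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give necessary and sufficient conditions for identifiability of the proportion of a known density on $\mathbb R^K$. The other component is an unknown, possibly infinite, mixture of normal or skew normal densities whose locations and scale matrices lie in a compact subset of a given open convex region. For an arbitrary known density, the condition concerns the growth of its complex Laplace transform. For a known normal or skew normal density, it becomes an explicit geometric test. The test has three outcomes: over all sufficiently large compact convex subsets, the minimax error for the proportion is polynomially small, is of the form $\exp(-c\sqrt{\log n})$ up to the value of $c$, or does not tend to zero. We also obtain exact criteria for two models with unbounded mixing distributions.

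## 1. Introduction

We ask when the proportion $\alpha$ can be recovered from a density $f=\alpha f_1+(1-\alpha)f_0$ on $\mathbb R^K$ in which $f_1$ is known and $f_0$ is itself an unknown mixture. In multiple testing, $f_1$ is the null density and $\alpha$ enters the false discovery rate. In learning from positive and unlabeled data, $f_1$ describes the labeled class and $\alpha$ is the class prior. In both settings $f_0$ collects everything else, so it is seldom a single parametric density.

Some restriction on $f_0$ is needed. Nonparametric methods assume that it contains no positive multiple of $f_1$ (Blanchard et al., 2010; Patra and Sen, 2016). Jain et al. (2019) instead take $f_0$ and $f_1$ to be single skew normal densities. They prove identifiability when the covariance matrices $\Gamma$ of the Gaussian parts differ, with a further condition for the canonical fundamental family. Their main tool, adapted from Teicher (1963), is a ratio of transforms that vanishes along a sequence.

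Several sufficient conditions are known when $f_0$ is an infinite mixture and $f_1$ is normal. Jin and Cai (2007) and Cai and Jin (2010) treat univariate normal mixtures with elevated variances. Jin et al. (2010) treat elevated means, by evaluating the Laplace transform on a diagonal of the complex plane. Ghosal and Roy (2011) and Oh and McLachlan (2026) allow skew normal kernels. The closest exact results are those of Nguyen and Nguyen (2026), who use heat potentials and Brownian motion to describe all linear relations among compactly supported univariate normal mixtures. The mixing distribution itself is not identifiable on an open parameter set (Le et al., 2026), although $\alpha$ may be. We know of no necessary and sufficient condition for $\alpha$ when multivariate kernels have varying covariance matrices.

Our work gives such a condition when the locations and scale matrices in $f_0$ range over an unknown compact subset of an open convex region $S$. For $f_1=N(\mu_1,\Gamma_1)$ it reads as follows:

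> The proportion is identifiable if and only if there is a vector $a\ne0$ such that no $(\mu,\Sigma)\in S$ satisfies both $a'\mu=a'\mu_1$ and $\Sigma a=\Gamma_1a$.

For $K=1$ and normal kernels, this also follows from the theory of Nguyen and Nguyen (2026). For $K\ge2$ there are two new phenomena. The proportion can be identifiable although no one-dimensional projection identifies it, and it can be unidentifiable although $S$ is arbitrarily far from $(\mu_1,\Gamma_1)$.

In Section 3 we show that, for this model and any $f_1$, the transform ratio condition becomes necessary once complex arguments are allowed (Theorem 1). Our main contribution is in Section 4, which gives the geometric criterion for skew normal $f_1$ (Theorem 2) and the three minimax regimes (Theorem 3). Theorem 4 treats two models with unbounded mixing distributions. Necessity in Theorem 1 rests on a case of the extension theorem of Ehrenpreis (1970) and Palamodov (1970). The Appendix proves the quantitative form that we need.

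## 2. Problem Statement

Let $\mathbb S$ be the space of real symmetric $K\times K$ matrices and $\mathbb S_+$ the positive definite cone. Let $\theta=(\mu,\Gamma,\Lambda)$, where $\mu\in\mathbb R^K$, $\Gamma\in\mathbb S_+$, and $\Lambda$ has columns $\Lambda_1,\dots,\Lambda_m\in\mathbb R^K$. The *skew normal* density $f_\theta$ is the density of
$$\mu+\Gamma^{1/2}Z+\sum_{i=1}^m\Lambda_i|Z_i|,$$
where the vector $Z$ and the scalars $Z_i$ are independent and standard normal.

The case $m=0$ is the normal family. The case $m=1$ gives the SN family of Azzalini (1985) and the MSN family of Azzalini and Dalla Valle (1996). General $m$ gives the CFUSN family of Arellano-Valle and Genton (2005). The *scale matrices* of $\theta$ are
$$\Gamma^I=\Gamma+\sum_{i\in I}\Lambda_i\Lambda_i',\qquad I\subseteq\{1,\dots,m\}.$$
For $m=1$ these are $\Gamma$ and the usual scale matrix $\Omega$. For a finite signed measure $\nu$, write $f_\nu=\int f_\theta\,d\nu(\theta)$ and let $\|\nu\|$ be its total variation norm.

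Fix $m\ge0$ and a nonempty open convex set $S\subseteq\mathbb R^K\times\mathbb S_+$. The letter $L$, with or without a subscript, always denotes a nonempty compact convex subset of $S$. Define
$$\Theta(L)=\{\theta:(\mu,\Gamma^I)\in L\text{ for all }I\},$$
$$\mathcal P_0(L)=\{f_G:G\text{ a probability measure on }\Theta(L)\},\qquad \mathcal P_0(S)=\bigcup_L\mathcal P_0(L).$$
Taking $\Lambda=0$, we regard $L$ as a subset of $\Theta(L)$. The normal density with parameter $y=(\mu,\Sigma)$ is denoted by $\phi_y$.

For a class $\mathcal P_0$ and a known density $f_1$, let $\mathcal F(\mathcal P_0,f_1)$ be the family
$$f=\alpha f_1+(1-\alpha)f_0,\qquad \alpha\in(0,1),\quad f_0\in\mathcal P_0.$$
The family is *identifiable* if $f$ determines $\alpha$, and hence $f_0$. We also study the minimax error from $n$ independent observations,
$$R_n(L)=\inf_{\hat\alpha}\ \sup_{\alpha\in(0,1),\,f_0\in\mathcal P_0(L)}\mathbb E|\hat\alpha-\alpha|.$$
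Positive constants $c,C$ may change from line to line.

## 3. Identifiability of infinite mixtures with a known component

In this section $f_1$ is any density. We first reduce the problem to a linear one. The second statement below is the analogue for mixtures of Lemma 2 in Jain et al. (2019).

**Lemma 1.** *Let $\mathcal P_0$ consist of all $f_G$ with $G$ a probability measure on a nonempty Borel parameter set $\Theta$.*

1. *If a finite signed measure $\nu$ on $\Theta$ satisfies $\|f_1-f_\nu\|_1\le\varepsilon$, then $\mathcal F(\mathcal P_0,f_1)$ contains two mixtures at $L^1$ distance at most $\varepsilon$ whose proportions differ by $1/(2\|\nu\|+4)$.*
2. *The family is not identifiable if and only if $f_1=f_\nu$ for some finite signed measure $\nu$ on $\Theta$.*

*Proof.* Add a point mass of weight $1-\nu(\Theta)$ to $\nu$. The resulting measure $\tilde\nu$ has total mass one, its negative part has mass at most $\|\nu\|$, and $\|f_1-f_{\tilde\nu}\|_1\le2\varepsilon$. Put $b=\|\nu\|+1$. Adding a common positive measure to its two Jordan parts gives $\tilde\nu=(1+b)G_+-bG_-$ with probability measures $G_\pm$. The mixtures
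$$\frac{2+b}{2+2b}f_1+\frac b{2+2b}f_{G_-}\qquad\text{and}\qquad\frac12f_1+\frac12f_{G_+}$$
differ by $(f_1-f_{\tilde\nu})/(2+2b)$. This proves Statement 1, and $\varepsilon=0$ gives one direction of Statement 2. For the other, subtract two representations of $f$ with different proportions and solve for $f_1$. ∎

Any two sets $L$ lie in a third. Hence $\mathcal F(\mathcal P_0(S),f_1)$ is identifiable exactly when every $\mathcal F(\mathcal P_0(L),f_1)$ is.

**Notation 3.1.** Let $\iota$ be the imaginary unit. A prime on a vector denotes transposition without conjugation. For $t\in\mathbb C^K$ put $M_f(t)=\int e^{t'x}f(x)\,dx$, and abbreviate $M_{f_1}$ and $M_{f_\theta}$ to $M_1$ and $M_\theta$. For $y=(\mu,\Sigma)\in\mathbb R^K\times\mathbb S$, put
$$e_t(y)=\exp\left(t'\mu+\tfrac12t'\Sigma t\right),\qquad H_L(t)=\max_{y\in L}\log|e_t(y)|.$$
We use the real coordinates $p=\operatorname{Re}t+\operatorname{Im}t$ and $q=\operatorname{Re}t-\operatorname{Im}t$, in which
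$$2\log|e_t(y)|=(p+q)'\mu+p'\Sigma q.\tag{1}$$
Let $\|y\|=\max(|\mu|,\|\Sigma\|_{\rm op})$, and let $L^\eta$ be the closed $\eta$-neighborhood of $L$. It lies in $S$ for small $\eta$. A symmetric orthogonal matrix can carry any unit vector to any other, so
$$2H_{L^\eta}(t)=2H_L(t)+\eta\left(|p+q|+|p||q|\right).\tag{2}$$

**Theorem 1.** *Let $S$ be open and convex, and let $f_1$ be any density on $\mathbb R^K$. The following are equivalent.*

- *(a) $\mathcal F(\mathcal P_0(S),f_1)$ is not identifiable.*
- *(b) $M_1$ is finite on $\mathbb R^K$, and $|M_1|\le Ae^{H_L}$ on $\mathbb C^K$ for some $A<\infty$ and some $L$.*
- *(c) $f_1=\int\phi_y\,\nu(y)\,dy$ for a real smooth function $\nu$ with compact support in $S$.*

*Proof.* Under (a), Lemma 1 gives $f_1=f_\nu$ with $\nu$ on some $\Theta(L)$. By Lemma 2 (Section 5), $|M_\theta|\le3^me^{H_L}$ for $\theta\in\Theta(L)$. Thus (b) holds with $A=3^m\|\nu\|$.

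Under (b), $M_1$ is entire. Choose $\eta$ with $L^\eta\subset S$. Theorem 5 (Appendix) gives a smooth $\nu$ supported in $L^\eta$ with $M_1(t)=\int e_t(y)\nu(y)\,dy$. Uniqueness of Fourier transforms gives $f_1=\int\phi_y\nu(y)\,dy$, and taking real parts gives (c).

Finally, (c) implies (a) by Lemma 1. ∎

**Comment 3.1.** Suppose $M_1$ is finite on $\mathbb R^K$. Theorem 1 then says that identifiability holds if and only if every $L$ admits a sequence $t_j\in\mathbb C^K$ with
$$\sup_{f_0\in\mathcal P_0(L)}\left|\frac{M_{f_0}(t_j)}{M_1(t_j)}\right|\longrightarrow0.$$
In this sense the ratio method is complete for these models.

## 4. Mixtures with a known skew normal component

From now on $f_1$ is skew normal, with location $\mu_1$, Gaussian covariance $\Gamma_1$, and nonzero skewness vectors $\Delta_1,\dots,\Delta_k$. The number $k\ge0$ need not equal $m$. Its scale matrices are $\Gamma_1^I=\Gamma_1+\sum_{i\in I}\Delta_i\Delta_i'$. In all proofs we translate the data so that $\mu_1=0$.

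### 4.1 Identifiability

**Notation 4.1.** A pair $(a,I)$ is *admissible* if $a$ is a unit vector, $I\subseteq\{1,\dots,k\}$, and $a'\Delta_i\ge0$ for all $i\in I$. For such a pair let
$$J(a,I)=\left\{a'(\mu-\mu_1):(\mu,\Sigma)\in S,\ \Sigma a=\Gamma_1^Ia\right\}.$$
This is an open interval, possibly empty. Therefore $(S,f_1)$ has exactly one of the types in Table 1.

**Table 1.** The three types. The pairs $(a,I)$ range over all admissible pairs.

| Type | Condition |
|---|---|
| I | Some $J(a,I)$ is empty. |
| II | No $J(a,I)$ is empty, and some $J(a,I)$ lies in $(-\infty,0)$. |
| III | Every $J(a,I)$ contains a positive number. |

**Theorem 2.** *Let $S$ be open and convex and $f_1$ skew normal. Then $\mathcal F(\mathcal P_0(S),f_1)$ is identifiable if and only if $(S,f_1)$ has type I or II. Equivalently, there is an admissible $(a,I)$ such that*
$$(\mu,\Sigma)\in S,\quad\Sigma a=\Gamma_1^Ia\quad\Longrightarrow\quad a'\mu<a'\mu_1.$$

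*Proof.* In types I and II, Lemma 3 shows that $|M_1|e^{-H_L}$ is unbounded for every $L$. In type III, Lemma 4 shows that it is bounded for some $L$. Apply Theorem 1. ∎

For normal $f_1$ we have $I=\emptyset$ and $J(-a,\emptyset)=-J(a,\emptyset)$. Type III then means that every $J(a,\emptyset)$ contains zero, which gives the statement in Section 1. We record four examples.

**Univariate skew normal component.** Let $K=k=1$, $\omega_1^2=\Gamma_1+\Delta_1^2$, and $S_s=\{\mu:(\mu,s)\in S\}$. Identifiability fails exactly when $\mu_1\in S_{\Gamma_1}$ and some $\mu\in S_{\omega_1^2}$ has $\Delta_1(\mu-\mu_1)>0$. The type is I exactly when $S_{\Gamma_1}$ or $S_{\omega_1^2}$ is empty.

**One-sided locations.** For a unit vector $v$, the region $S=\{v'\mu>v'\mu_1\}$ has type II for every skew normal $f_1$, as the pair $(-v,\emptyset)$ shows.

**Positive correlation.** Let $K\ge2$, let $f_1$ be standard normal, and let $S=\{\Sigma_{12}>0\}$. Taking $a$ to be the first coordinate vector shows that the type is I. Yet each one-dimensional projection of $f_1$ equals the same projection of some $\phi_y$ with $y\in S$, because any matrix with $\Sigma_{12}>0$ can be rescaled to match that variance. Thus no single projection identifies $\alpha$.

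**Large total variance.** Let $K\ge2$, let $f_1$ be standard normal, and let $S=\{\operatorname{tr}\Sigma>T\}$ with any $T\ge K$. For each unit $a$, take $\mu=0$ and a matrix that fixes $a$ and is large on $a^\perp$. This shows that the type is III, although every kernel has $\Gamma\ne\Gamma_1$. Hence the sufficient condition of Jain et al. (2019) does not extend to infinite mixtures.

### 4.2 Estimation

**Theorem 3.** *Let $S$ be open and convex and $f_1$ skew normal. There is a compact convex $L_*\subset S$ such that, for every $L\supseteq L_*$ and all large $n$,*
$$\begin{aligned}
cn^{-1/2}&\le R_n(L)\le n^{-c}&&\text{in type I},\\
e^{-C\sqrt{\log n}}&\le R_n(L)\le e^{-c\sqrt{\log n}}&&\text{in type II},\\
c&\le R_n(L)&&\text{in type III}.
\end{aligned}$$
*The constants may depend on $L$, $m$ and $f_1$.*

*Proof.* **Upper bounds.** Take the points $t_r$ of Lemma 3, with $\gamma=2$ in type I and $\gamma=1$ in type II. Put
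$$W=\frac1{nM_1(t_r)}\sum_{j=1}^ne^{t_r'X_j},$$
and let $\hat\alpha$ be the point of $[0,1]$ nearest to $\operatorname{Re}W$. By Lemmas 2 and 3,
$$|\mathbb EW-\alpha|\le\left|M_{f_0}(t_r)/M_1(t_r)\right|\le3^me^{-cr^\gamma}.$$
Since $|t_r|\le Cr$, for large $r$ we have, uniformly over the model,
$$\mathbb E|e^{t_r'X_1}|^2=M_f(2\operatorname{Re}t_r)\le e^{Cr^2},\qquad |M_1(t_r)|\ge e^{H_L(t_r)}\ge e^{-Cr^2}.$$
Hence $\mathbb E|W-\mathbb EW|\le n^{-1/2}e^{C_1r^2}$ for some $C_1$. The choice $r^2=(\log n)/(4C_1)$ gives
$$\mathbb E|\hat\alpha-\alpha|\le n^{-1/4}+3^me^{-cr^\gamma},$$
which proves both upper bounds.

**Lower bounds in types I and III.** With $f_0$ fixed, the sample can be simulated from $n$ Bernoulli$(\alpha)$ labels. Thus $R_n(L)\ge cn^{-1/2}$ for every $L$.

If two mixtures $f,g$ have proportions $\alpha,\beta$, Le Cam's two-point inequality gives
$$R_n(L)\ge\tfrac12|\alpha-\beta|\left(1-\tfrac n2\|f-g\|_1\right).$$
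Together with Lemma 1, this shows that for any finite signed measure $\nu$ on $L$,
$$\|f_1-f_\nu\|_1\le\frac1n\quad\Longrightarrow\quad R_n(L)\ge\frac1{8\|\nu\|+16}.\tag{3}$$
In type III, take $\nu$ from Theorem 1(c) and let $L_*$ contain its support.

**Lower bound in type II.** Lemma 4 gives $L_0$ and $B>0$ with
$$|M_1(t)|\le3^ke^{H_{L_0}(t)+B|t|}.$$
We remove the term $B|t|$ with a multiplier that barely changes the density. Choose $\eta>0$ such that $L_*=L_0^{3\eta}\subset S$ and $2\eta$ is less than the smallest eigenvalue of $\Gamma_1$. Take $\psi_N$ from Lemma 6 and define
$$M^{(N)}(t)=M_1(t)\prod_{j=1}^K\psi_N(t_j^2).$$
We have $\sum_j|t_j|\ge|t|$ and $\sum_j|\operatorname{Re}t_j^2|=\sum_j|p_jq_j|\le|p||q|$. Lemma 6 and (2) therefore give
$$|M^{(N)}|\le\exp\left(C\sqrt N+H_{L_0^{2\eta}}\right).$$
By Theorem 5, $M^{(N)}$ is the transform of $f_{\nu_N}$ for a complex measure $\nu_N$ on $L_*$ with $\|\nu_N\|\le e^{C\sqrt N}$.

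For real $\xi$, telescoping the product and using Lemma 6 gives
$$\Big|1-\prod_j\psi_N(-\xi_j^2)\Big|\le Ce^{-2N+\eta|\xi|^2}.$$
Since $|M_1(\iota\xi)|\le e^{-\xi'\Gamma_1\xi/2}$, Fourier inversion yields $\sup|f_1-f_{\nu_N}|\le Ce^{-2N}$. The densities $f_1$ and $\phi_y$, $y\in L_*$, put mass at most $Ce^{-cN^2}$ on $\{|x|>N\}$. Consequently, for large $N$,
$$\|f_1-f_{\nu_N}\|_1\le CN^Ke^{-2N}+e^{C\sqrt N-cN^2}\le e^{-N}.$$
Replacing $\nu_N$ by its real part preserves these bounds. Now apply (3) with $N=\lceil\log n\rceil$. ∎

**Comment 4.1.** The estimator extends the transform estimators of Jin and Cai (2007) and Jin et al. (2010). Given the points $t_r$, one may replace $M_1(t_r)$ by its empirical version from $n$ draws from $f_1$. Indeed, let $V$ be the ratio of the empirical value to the true one. The same variance bound gives $\mathbb E|V-1|\le n^{-1/4}$. After projection onto $[0,1]$, the error of $W/V$ is at most $2|W-\alpha|+2|V-1|$. The upper bounds therefore also hold with a component sample.

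### 4.3 Unbounded mixing distributions

The compact support in $\mathcal P_0(S)$ bounds the parameters and keeps them away from the boundary of $S$. The next theorem treats two models outside that framework. For $K=1$, normal densities and a half-line, part (a) is the elevated-means setting of Jin et al. (2010). Sufficiency in part (b) is the usual characteristic function argument.

**Theorem 4.**

*(a) Let $m\ge1$, and let $f_1$ have a single skewness vector $\Delta$, possibly zero. Let $\mathcal C\subseteq\mathbb R^K$ be closed and convex and contain a point other than $\mu_1$. Let $\mathcal P_0$ consist of all $f_G$ with $G$ concentrated on $\{\mu\in\mathcal C\setminus\{\mu_1\}\}$. Then identifiability fails if and only if $\mu_1\in\mathcal C$ and at least one of the following holds:*

- *$\mu_1$ is not an extreme point of $\mathcal C$;*
- *$\Delta\ne0$ and $\mu_1+\varepsilon\Delta\in\mathcal C$ for some $\varepsilon>0$.*

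*(b) Let $f_1$ be any skew normal density, and let $\mathcal G\subseteq\mathbb S_+$ be nonempty and open. Let $\mathcal P_0$ consist of all $f_G$ for which $\Gamma$ is confined to some compact subset of $\mathcal G$, with $\mu$ and $\Lambda$ unrestricted. Then identifiability holds if and only if some $v$ satisfies $v'\Gamma v>v'\Gamma_1v$ for all $\Gamma\in\mathcal G$.*

*Proof.* We use Lemma 1 throughout, together with $h(z)=\mathbb Ee^{z|Z_1|}$ from Lemma 2.

**(a), failure of identifiability.** If $0\in\mathcal C$ is not extreme, then $\pm u\in\mathcal C$ for some $u\ne0$. Take $\rho_0$ from Lemma 5 with sufficiently small support. Comparing transforms gives
$$f_1=\iint f_{(xu,\,\Gamma_1+suu',\,\Delta)}\,\rho_0(x,s)\,dx\,ds,$$
where any further skewness columns are zero. The line $x=0$ has no mass, so this representation is allowed.

Next suppose $0\in\mathcal C$ and $0\ne\varepsilon\Delta\in\mathcal C$. For $0\le s<1$, let $V(\cdot,s)$ be twice the $N(0,1-s)$ density, so that $V_s+\frac12V_{xx}=0$. Let $\chi(x)$ be smooth, zero for $x\le\varepsilon/2$, and one for $x\ge\varepsilon$. Put $w=e^{zx+z^2s/2}$. Integration by parts gives
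$$\frac d{ds}\int w\chi V\,dx=\int w\left(\chi_xV_x+\tfrac12\chi_{xx}V\right)dx.$$
Moreover, $\int w\chi V\,dx\to0$ as $s\uparrow1$. Therefore
$$h(z)=\int_0^\varepsilon e^{zx}(1-\chi)V(x,0)\,dx-\int_0^1\!\!\int_{\varepsilon/2}^\varepsilon w\left(\chi_xV_x+\tfrac12\chi_{xx}V\right)dx\,ds.$$
Both weight functions are bounded. Set $z=\Delta't$ and multiply by $e^{t'\Gamma_1t/2}$. This represents $f_1$ as a signed mixture of the laws $N(x\Delta,\Gamma_1+s\Delta\Delta')$ with $0<x\le\varepsilon$.

**(a), identifiability.** Assume that the stated condition fails but $f_1=f_\nu$, with $\nu$ concentrated on $\{\mu\in\mathcal C\setminus\{0\}\}$. Let $v$ satisfy $\sup_{\mathcal C}v'\mu<\infty$.

By Lemma 2, $M_\theta(zv)$ is bounded, uniformly in $\theta$, on bounded subsets of the sector $\pi/4\le\arg z\le\pi/2$. Hence $M_1(zv)-\int M_\theta(zv)\,d\nu$ is continuous on the sector and holomorphic inside it. It vanishes on the imaginary ray, so by Schwarz reflection it vanishes throughout. At $z=1+\iota$ we obtain
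$$\left|h\big((1+\iota)v'\Delta\big)\right|\le3^m\int e^{v'\mu}\,d|\nu|.\tag{4}$$
By Lemma 2, the left side is at least one if $v'\Delta\ge0$. It has order $1/|v'\Delta|$ as $v'\Delta\to-\infty$.

If $0\notin\mathcal C$, choose $v$ with $v'\mu\le-1$ on $\mathcal C$. Applying (4) to $rv$ gives $c/r\le Ce^{-r}$ for large $r$, a contradiction.

Otherwise $0$ is extreme. Fix a small $\delta>0$ and a large $T$. Let $\mathcal D$ be the convex hull of $\mathcal C\cap\{|\mu|=\delta\}$ together with $-\Delta$, the latter omitted if $\Delta=0$. The compact set $-\mathcal D/T$ misses $\mathcal C$. Indeed, a common point $x$ would give
$$Tx+(1-\tau)d=\tau\Delta,$$
with $\tau\in[0,1]$ and $d$ a convex combination of nonzero points of $\mathcal C$. If $\tau=0$, this contradicts extremality. If $\tau>0$, then $\Delta\ne0$, and division by $T+1-\tau$ puts a positive multiple of $\Delta$ in $\mathcal C$, which is also excluded.

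Separation now gives $v$ with $v'\mu\le1$ on $\mathcal C$ and $v'\mu\le-T$ on $\mathcal D$. In particular $v'\Delta\ge0$, and $v'\mu\le-T$ for all $\mu\in\mathcal C$ with $|\mu|\ge\delta$. By (4),
$$1\le3^m\left(e\,|\nu|\{0<|\mu|<\delta\}+e^{-T}\|\nu\|\right).$$
This is false for small $\delta$ and large $T$.

**(b).** If $v$ exists, any signed combination $f_\nu$ of two members of $\mathcal P_0$ satisfies
$$|M_{f_\nu}(\iota rv)|\le Ce^{-r^2(v'\Gamma_1v+c)/2}.$$
Lemma 2 gives $|M_1(\iota rv)|\ge cr^{-k}e^{-r^2v'\Gamma_1v/2}$ for large $r$, so $f_1\ne f_\nu$.

If no such $v$ exists, openness gives for each unit $v$ a matrix $\Sigma\in\mathcal G$ with $v'\Sigma v<v'\Gamma_1v$. By compactness there are finitely many $\Sigma_j\in\mathcal G$ for which the forms $Q_j(\xi)=\xi'(\Gamma_1-\Sigma_j)\xi/2$ satisfy $\max_jQ_j(\xi)\ge c|\xi|^2$. Then $1/\sum_je^{Q_j}$ is a real even Schwartz function, and hence the Fourier transform of a real integrable function $g$. Comparing Fourier transforms gives
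$$\phi_{(0,\Gamma_1)}=\sum_jg*\phi_{(0,\Sigma_j)}.$$
Convolution with the law of $\sum_i\Delta_i|Z_i|$ represents $f_1$ as an allowed signed mixture. ∎

Part (b) shows that compact support matters in Theorem 2: the positive correlation example loses identifiability when the locations are unbounded.

## 5. Auxiliary Results

Recall that $\mu_1=0$. Write $x_+=\max(x,0)$ and
$$D(p,q)=p'\Gamma_1q+\sum_{i=1}^k(\Delta_i'p)_+(\Delta_i'q)_+.$$
With $h(z)=\sqrt{2/\pi}\int_0^\infty e^{zx-x^2/2}\,dx$, independence gives
$$M_\theta(t)=e_t(\mu,\Gamma)\prod_{i=1}^mh(\Lambda_i't).\tag{5}$$

**Lemma 2.**

1. *We have $h(z)+h(-z)=2e^{z^2/2}$. On $\operatorname{Re}z\le0$, we have $|h(z)|\le1$, and $|zh(z)|\to\sqrt{2/\pi}$ as $|z|\to\infty$.*
2. *$|M_\theta(t)|\le3^m\max_I|e_t(\mu,\Gamma^I)|$.*
3. *$|M_1(t)|\le3^ke^{D(p,q)/2}$.*

*Proof.* The identity and the bound in Statement 1 follow from the definition. Two integrations by parts give $h(z)=-\sqrt{2/\pi}\,z^{-1}+O(|z|^{-2})$ uniformly on $\operatorname{Re}z\le0$.

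It follows that $|h(z)|\le1+2|e^{z^2/2}|$ everywhere. Expanding the product in (5) proves Statement 2.

For Statement 3, put $z=\Delta_i't$, $P=\Delta_i'p$ and $Q=\Delta_i'q$. Then $\operatorname{Re}z=(P+Q)/2$ and $\operatorname{Re}z^2=PQ$. If $P,Q>0$, then $|h(z)|\le3e^{PQ/2}$. If $P+Q\le0$, then $|h(z)|\le1$. In the remaining case $PQ\le0$, so $|h(z)|\le3$. ∎

**Lemma 3.** *Suppose the type is I or II, and put $\gamma=2$ or $\gamma=1$, respectively. For every $L$ there are points $t_r\in\mathbb C^K$ such that, for all large $r$,*
$$|t_r|\le Cr,\qquad|M_1(t_r)|\ge\exp\left(H_L(t_r)+cr^\gamma\right).$$

*Proof.* Take an admissible $(a,I)$ as in Table 1. Admissibility implies $a'\Gamma_1^Ib\le D(a,b)$ for every $b$.

In type I, the point $\Gamma_1^Ia$ lies outside the compact convex set $\{\Sigma a:(\mu,\Sigma)\in L\}$. Separation gives $b$ with
$$\max_La'\Sigma b<D(a,b).\tag{6}$$
In type II, the compact convex set $\{(a'\mu,\Sigma a):(\mu,\Sigma)\in L\}$ misses the closed half-line $[0,\infty)\times\{\Gamma_1^Ia\}$. Separation gives $\beta\ge0$ and $b$ with
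$$\max_L\left(\beta a'\mu+a'\Sigma b\right)<D(a,b).\tag{7}$$
Both inequalities survive small changes of $a$, $b$ and $\beta$. We may therefore assume that all $\Delta_i'a$ and $\Delta_i'b$ are nonzero and that $\beta>0$. After rescaling $(\beta,b)$, we have $\beta=1$.

Define $t_r$ by $(p,q)=(ra,rb)$ in type I and by $(p,q)=(ra,b)$ in type II. By (1), (6) and (7), for large $r$,
$$\tfrac12D(p,q)-H_L(t_r)\ge cr^\gamma.$$
It remains to show that $|M_1(t_r)|\ge cr^{-k}e^{D(p,q)/2}$.

Fix $i$ and use $z,P,Q$ as in Lemma 2. Here $|z|$ has order $r$ and $|PQ|\ge cr$. For large $r$, Statement 1 of that lemma gives three cases:

- If $\operatorname{Re}z\le0$, then $P_+Q_+=0$ and $|h(z)|\ge c/r$.
- If $P,Q>0$, then $|h(z)|\ge2e^{PQ/2}-1\ge e^{PQ/2}$.
- Otherwise $\operatorname{Re}z>0$ and $PQ\le-cr$, so $|h(z)|\ge|h(-z)|-2e^{PQ/2}\ge c/r$.

Multiplying these bounds in (5) completes the proof. ∎

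**Lemma 4.** *In types II and III there are $L_0$ and $B>0$ with $|M_1(t)|\le3^ke^{H_{L_0}(t)+B|t|}$ for all $t$. In type III there is $L$ with $|M_1|\le Ce^{H_L}$.*

*Proof.* Fix an admissible $(a_0,I)$ and choose $(\mu,\Sigma_0)\in S$ with $\Sigma_0a_0=\Gamma_1^Ia_0$. In type III, choose it with $a_0'\mu>0$. For a unit vector $a$, put
$$b=(\Gamma_1^I-\Sigma_0)a,\qquad\Sigma(a)=\Sigma_0+ba'+ab'-(a'b)aa'.$$
Then $\Sigma(a)a=\Gamma_1^Ia$, and $\Sigma(a)\to\Sigma_0$ as $a\to a_0$. For each $I$ the admissible vectors form a compact set. Taking a finite cover and then a convex hull, we obtain one $L_0$ with the following property. Every admissible $(a,I)$ has a point $(\mu,\Sigma)\in L_0$ with $\Sigma a=\Gamma_1^Ia$, and in type III also $a'\mu>0$. Let $B>0$ bound $|\mu|$ on $L_0$.

The case $t=0$ is trivial, so let $t\ne0$. Both $D$ and the right side of (1) are symmetric in $p,q$, so we may assume $|q|\le|p|$. The pair
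$$a=p/|p|,\qquad I=\{i:\Delta_i'p>0,\ \Delta_i'q>0\}$$
is admissible. For the corresponding point of $L_0$,
$$D(p,q)=p'\Gamma_1^Iq=p'\Sigma q\le2H_{L_0}(t)-(p+q)'\mu.$$
Since $|p+q|\le2|t|$, Lemma 2 gives the first claim.

In type III we also have $p'\mu>0$. Hence, for any $\eta>0$,
$$-(p+q)'\mu\le B|q|\le\eta|q|^2+\frac{B^2}{4\eta}\le\eta|p||q|+\frac{B^2}{4\eta}.$$
By (2), the second claim holds with $L=L_0^\eta$ for small $\eta$. ∎

The next lemma is a smooth form of the classical mean value property for the heat equation.

**Lemma 5.** *There are real smooth functions $\rho_0$ on $\mathbb R^2$ and $\rho$ on $\mathbb R^K\times\mathbb S$, supported in arbitrarily small neighborhoods of zero, such that for all $z\in\mathbb C$ and $t\in\mathbb C^K$,*
$$\iint e^{zx+z^2s/2}\rho_0(x,s)\,dx\,ds=1,\qquad\int e_t(y)\rho(y)\,dy=1.$$

*Proof.* Let $U(\cdot,s)$ be the $N(0,-s)$ density for $s<0$, and zero for $s\ge0$. Then $U$ is smooth away from the origin, and $(\partial_s+\frac12\partial_x^2)U=-\delta_0$ as distributions. Take a smooth cutoff $\chi$ with small support that equals one near the origin, and put
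$$\rho_0=\delta_0+\left(\partial_s+\tfrac12\partial_x^2\right)(\chi U).$$
This distribution vanishes near the origin and is smooth elsewhere. The adjoint operator $-\partial_s+\frac12\partial_x^2$ annihilates $e^{zx+z^2s/2}$, which proves the first identity.

Let $v_j$ run through the coordinate vectors of $\mathbb R^K$ and their pairwise sums. The linear map
$$(x_j,s_j)_j\longmapsto\Big(\sum_jx_jv_j,\ \sum_js_jv_jv_j'\Big)$$
is onto $\mathbb R^K\times\mathbb S$. The image of the signed measure with density $\prod_j\rho_0(x_j,s_j)$ therefore has a smooth density $\rho$ with small support. Applying the first identity with $z=v_j't$ in each factor proves the second. ∎

The last lemma uses the classical infinite product construction of Ingham (1934).

**Lemma 6.** *Given $B,\eta>0$, there are a constant $C$ and entire functions $\psi_N$, $N\ge1$, such that*
$$|\psi_N(z)|\le\exp\left(C\sqrt N+\eta|\operatorname{Re}z|-B|z|^{1/2}\right)\qquad(z\in\mathbb C),$$
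$$|1-\psi_N(x)|\le Ce^{-2N+\eta|x|}\qquad(x\in\mathbb R).$$

*Proof.* The function $\sigma(z)=\sinh(z)/z$ satisfies $|\sigma(z)|\le e^{|\operatorname{Re}z|}\min(1,|z|^{-1})$. Choose $b>0$ with $2b\sum_jj^{-3/2}=\eta/2$, and define the entire function
$$g_N(z)=\sigma\Big(\frac{\eta z}{4N}\Big)^{2N}\prod_{j\ge1}\sigma\left(bj^{-3/2}z\right)^2.$$
There are $\lfloor(b|z|/e)^{2/3}\rfloor$ indices with $bj^{-3/2}|z|\ge e$, and each contributes a factor at most $e^{-2}$ to the bound. Hence, uniformly in $N$,
$$|g_N(z)|\le C\exp\left(\eta|\operatorname{Re}z|-(B+1)|z|^{1/2}\right).\tag{8}$$
For $|z|\ge T:=4eN/\eta$, the first factor of $g_N$ improves (8) by $e^{-2N}$.

For real $u$ we have $g_N(\iota u)\ge0$. The inequality $\sin(x)/x\ge1-x^2/6$ shows that $g_N(\iota u)\ge1/2$ on an interval about zero that does not depend on $N$. Thus $\kappa_N=\int_{\mathbb R}g_N(\iota u)\,du\ge c$. The entire function $z\mapsto\int_{\mathbb R}g_N(z+\iota u)\,du$ equals $\kappa_N$ on the imaginary axis, and hence everywhere. Define
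$$\psi_N(z)=\frac1{\kappa_N}\int_{-T}^Tg_N(z+\iota u)\,du.$$
The first bound follows from (8), because $|z+\iota u|^{1/2}\ge|z|^{1/2}-T^{1/2}$ for $|u|\le T$. The second follows from the improved form of (8), because $1-\psi_N(x)$ is the corresponding integral over $|u|>T$. ∎

## 6. Conclusions

For compactly supported mixing over an open convex region, we characterized the known densities whose proportion is identifiable. When the known density is skew normal, the answer depends only on the intervals $J(a,I)$. Separation by scale matrices alone permits a polynomial rate. Separation that also needs the locations gives the rate $\exp(-c\sqrt{\log n})$, up to the value of $c$. Otherwise the proportion is not identifiable.

In comparison with Jain et al. (2019), the unknown component is nonparametric. In comparison with Ghosal and Roy (2011), the known component need not be normal and the conditions are also necessary. Our models do not contain theirs, since we impose convexity or constrain only one kind of parameter. We have not determined the sharp constants in the rates, nor a criterion for general nonconvex or closed regions.

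## Appendix. A Paley–Wiener theorem for normal mixtures

We use two published results.

**The $\bar\partial$ estimate** (Hörmander, 1990, Theorem 4.4.2). Let $\varphi$ be plurisubharmonic on $\mathbb C^\ell$. Let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\varphi}<\infty$. Then $\bar\partial u=g$ has a locally square integrable solution with
$$\int|u|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int|g|^2e^{-\varphi}.$$

**The Paley–Wiener theorem** (Hörmander, 1983, Theorem 7.3.1). For a compact convex $Y\subset\mathbb R^\ell$, put $s_Y(\zeta)=\max_{y\in Y}\operatorname{Re}\zeta'y$. An entire function $F$ equals $\int e^{\zeta'y}\nu(y)\,dy$ for a smooth $\nu$ supported in $Y$ if and only if $|F(\zeta)|\le C_j(1+|\zeta|)^{-j}e^{s_Y(\zeta)}$ for every $j$.

**Theorem 5.** *For every $L$ and $\eta>0$ there is a constant $C$ with the following property. If $M$ is entire on $\mathbb C^K$ and $|M|\le Ae^{H_L}$, then*
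$$M(t)=\int e_t(y)\nu(y)\,dy\qquad(t\in\mathbb C^K)$$
*for a smooth complex function $\nu$ supported in $L^\eta$ with $\sup|\nu|\le CA$.*

*Proof.* Put $d=K(K+1)/2$ and $\ell=K+d$. Identify $\mathbb S$ with $\mathbb R^d$ through an orthonormal basis for the trace inner product, and let $Q(t)\in\mathbb C^d$ represent $tt'/2$. Write $\zeta=(t,z)\in\mathbb C^\ell$. On the graph $z=Q(t)$ we have $e^{\zeta'y}=e_t(y)$ and $s_L(\zeta)=H_L(t)$. We first extend $M$ from this graph to $\mathbb C^\ell$, using a singular weight as in Bombieri (1970).

Let $\chi$ be smooth on $\mathbb C^d$, equal to one for $|z|\le1/2$ and to zero for $|z|\ge1$. Put
$$F_0(t,z)=M(t)\chi(z-Q(t)),\qquad g=\bar\partial F_0.$$
The form $g$ is $\bar\partial$-closed and supported where $1/2\le|z-Q(t)|\le1$. Since $s_L$ is Lipschitz,
$$|F_0|\le CAe^{s_L},\qquad|g|\le CA(1+|\zeta|)e^{s_L}.$$
The weight
$$\varphi=2s_L+2d\log|z-Q(t)|+(\ell+2)\log(1+|\zeta|^2)$$
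is a sum of plurisubharmonic functions, and $\int|g|^2e^{-\varphi}\le CA^2$. Let $u$ be the solution given by the $\bar\partial$ estimate.

After modification on a null set, $F=F_0-u$ is entire, so $u$ is continuous. The function $|z-Q(t)|^{-2d}$ is not integrable near any point of the graph. Finiteness of the weighted integral therefore forces $u=0$ on the graph, that is, $F(t,Q(t))=M(t)$.

Since $|z-Q(t)|\le C(1+|\zeta|^2)$, the estimates for $u$ and $F_0$ give
$$\int|F|^2e^{-2s_L}(1+|\zeta|^2)^{-j_0}\le CA^2,\qquad j_0=\ell+2d+4.$$
The mean value inequality for $|F|^2$ on unit balls then yields
$$|F(\zeta)|\le CA(1+|\zeta|)^{j_0}e^{s_L(\zeta)}.$$

Take $\rho$ from Lemma 5 with support in $\{\|y\|\le\eta\}$, and put $\hat\rho(\zeta)=\int e^{\zeta'y}\rho(y)\,dy$. Then $\hat\rho=1$ on the graph, so $F\hat\rho$ still extends $M$. By the Paley–Wiener theorem applied to $\rho$,
$$|F(\zeta)\hat\rho(\zeta)|\le C_jA(1+|\zeta|)^{-j}e^{s_{L^\eta}(\zeta)}\qquad\text{for every }j.$$
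The same theorem shows that $F\hat\rho$ is the Laplace transform of a smooth $\nu$ supported in $L^\eta$. Fourier inversion with $j=\ell+1$ gives $\sup|\nu|\le CA$. Restricting the transform to the graph gives the stated representation. ∎
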